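\documentclass[twoside,11pt,leqno]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{defn}{Definition}
\newtheorem{res}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\renewenvironment{proof}{\noindent{\bf Proof:} }{\hfill $\square$ \\}

\begin{document}

\begin{center}
{\Large\sc The radius of convergence of cumulant series\\
for dense Boolean models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{verse}
{\footnotesize
\noindent
{\bf Abstract}\\
\noindent
The cross $J$-function of a bivariate random set is defined by a series of
cumulants. We study its convergence when the second component is a stationary
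Boolean model with germ intensity $\lambda$. If the grain volume is positive
and has an exponential moment, the radius of convergence of the cumulant
series of the covered volume, taken uniformly over balls, is asymptotically
equal to $\lambda$ as $\lambda\to\infty$. The known general lower bound tends
to zero exponentially fast. For grains of constant volume $v$, our error is
exponentially small in $\lambda v$, with constants that depend neither on the
shape of the grains nor on the dimension. For dense models, this locates the
scale up to which the $J$-series converges at all ranges and for every first
component. Examples show that the error in the position of the zeros is
needed, and that stationarity cannot be dropped.
\\[0.2in]

\noindent
{\em Keywords \& Phrases:}
area-interaction process, Boolean model, coverage measure, cumulant,
$J$-function, Laplace functional, Lee--Yang zeros, relative entropy,
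Widom--Rowlinson model.

}
\end{verse}

\section{Introduction}

Van Lieshout \cite{Lies16} measures the dependence between the components of a
bivariate random set by a cross $J$-function. It is defined as a series of
integrated cumulant densities, and its representation as a ratio of Laplace
functionals is proved under the assumption that the series converges
absolutely. The assumption is not checked there for the Boolean model, whose
Laplace functional is described as intractable because it is the partition
function of an area-interaction process \cite{BaddLies95,WidoRowl70}.

Convergence is governed by the complex zeros of this partition function. The
best general result that we know of is due to Heinrich \cite{Hein05}. For germ
intensity $\lambda$ and a fixed grain of volume $v$, it gives a zero-free disc
with a radius of order $\lambda^{-1}e^{-\lambda v}$ as $\lambda\to\infty$. Our
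goal is to show that the true radius grows with the intensity, and to identify
it. Write $R(t)$ for the radius of convergence of the cumulant series of the
volume covered in a ball of radius $t$. If all grains have volume $v$ and
$\lambda v\geq4$, we prove that
\begin{equation}
\label{e:main}
\lambda\left(1-13\,(\lambda v)^{1/3}e^{-\lambda v/12}\right)
\leq \inf_{t>0}R(t)\leq\limsup_{t\to\infty}R(t)
\leq\lambda+\frac{40}{v}\,e^{-\lambda v/4}.
\end{equation}
The dimension is arbitrary, and the grains may be random, non-convex or
disconnected. The lower bound is positive for $\lambda v\geq47$; we complement
it by the bound $\pi/(2v)$, which holds at every intensity. Random grain
volumes are treated under Heinrich's exponential moment condition. One
consequence of (\ref{e:main}) is that, for large grains of constant volume,
the convergence assumption of \cite{Lies16} has a threshold at one germ per
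unit volume. It holds above the threshold and can fail below it.

The plan is as follows. Section~\ref{S:cumulants} fixes notation and recalls
Heinrich's theorem. In Section~\ref{S:zeros} we bound the Laplace functional
at real arguments by an entropy inequality, pass to complex arguments by a
maximum principle, and find a zero near $\lambda$. Section~\ref{S:J} applies
the results to the $J$-function. Section~\ref{S:examples} contains two
examples that limit further improvement, and we close with a discussion of
related work.

\section{Boolean models and their cumulants}
\label{S:cumulants}

We write $\ell$ for Lebesgue measure on $\R^d$ and $B_t$ for the closed ball
of radius $t>0$ around the origin.

\begin{defn}
Let $\Xi$ be a non-empty random compact set with
$\EE\,\ell(\Xi\oplus B_1)<\infty$ whose volume $G=\ell(\Xi)$ has positive
mean. The stationary Boolean model with germ intensity $\lambda>0$ and typical
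grain $\Xi$ is $X=\bigcup_i(y_i+\Xi_i)$, where the $y_i$ form a stationary
Poisson process of intensity $\lambda$ and the $\Xi_i$ are independent copies
of $\Xi$, independent of the germs.
\end{defn}

The volume fraction of $X$ is $p=1-e^{-\lambda\EE G}$. For $v>0$, let
$\lambda_v=\lambda\,\PP(G\geq v)$ be the intensity of the grains of volume at
least $v$. We only consider $v$ for which $\lambda_v>0$.

\begin{defn}
For a bounded measurable function $u:\R^d\to\C$ of bounded support, set
\[
L(u)=\EE\exp\left[-\int_Xu(x)\,dx\right],\qquad
D(u)=\EE\exp\left[\int_{\R^d\setminus X}u(x)\,dx\right].
\]
Write $L_t(z)=L(z1_{B_t})$, and let $R(t)$ be the smallest modulus of a zero
of the entire function $L_t$.
\end{defn}

Since $D(u)=L(u)\exp\int u$, the two functionals have the same zeros. With
$T=\ell(X\cap B_t)$, the Taylor series of $\log L_t$ is the {\em cumulant
series\/}
\begin{equation}
\label{e:cum}
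\sum_{k=1}^\infty\frac{(-z)^k}{k!}\,{\rm cum}_k(T),
\end{equation}
and its radius of convergence is $R(t)$. The next result follows from
\cite[Theorem~1 and Lemma~1]{Hein05}.

\begin{thm}
\label{t:heinrich}
If $\EE e^{\alpha G}<\infty$ for some $\alpha>0$, then, for all $t$,
\[
R(t)\geq\frac{\alpha^2}{8\,(\alpha+\lambda\EE e^{\alpha G})\,
(1+e^{\lambda\EE G})}.
\]
\end{thm}

Next, let $(X_1,X_2)$ be a stationary bivariate random closed set with $X_2=X$
and $p_1=\PP(0\in X_1)>0$. Its coverage-reweighted cumulant densities are the
joint cumulants of the coverage indicators divided by the product of their
means. Hence the cross $J$-function of \cite{Lies16} reads
\begin{equation}
\label{e:J}
J_{12}(t)=1+\sum_{k=1}^\infty\frac{(-1)^k}{k!}J_{12}^{(k)}(t),\qquad
J^{(k)}_{12}(t)=\frac{{\rm cum}(1\{0\in X_1\},T,\dots,T)}{p_1\,p^k},
\end{equation}
with $k$ copies of $T$. The statistic is related to contact distributions in
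\cite{Lies16} by scaling both sets and the range by a factor $s>0$. The result
is denoted by $J_{12;sX}(st)$, and its $k$-th term is that of (\ref{e:J})
multiplied by $s^{dk}$. Differentiating
$\log\EE\exp[w1\{0\in X_1\}-zT]$ at $w=0$, one sees that the series for
$J_{12;sX}(st)$ is the Taylor series around zero of
\begin{equation}
\label{e:ratio}
z\mapsto\frac{\EE\left(e^{-zT}\mid 0\in X_1\right)}{L_t(z)},
\end{equation}
evaluated at $z=s^d/p$.

We shall need Carath\'eodory's inequality: if $F(w)=\sum_kc_kw^k$ is analytic
and $\re F\leq A$ for $|w|<r$, then
\begin{equation}
\label{e:cara}
|c_k|\leq2\,(A-\re c_0)\,r^{-k},\qquad k\geq1.
\end{equation}

\section{Zeros of the Laplace functional}
\label{S:zeros}

\subsection{Lattice models}

The main arguments are finite dimensional, so we begin by discretising.
Throughout, $\Z^d$ is ordered lexicographically.

\begin{defn}
A lattice model consists of a site volume $\nu>0$ and translation invariant
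intensities $\mu_S\geq0$, indexed by the non-empty finite sets $S\subset\Z^d$,
such that $\mu_S>0$ for only finitely many $S\ni0$. The volume of $S$ is
$g(S)=\nu|S|$. The covered set is $Y=\bigcup\{S:\omega_S=1\}$, where the
$\omega_S\in\{0,1\}$ are independent and $\PP(\omega_S=0)=e^{-\mu_S}$.

The model has parameters $(\lambda_0,v_0)$, $\lambda_0>0$, if $v_0=\nu n$ for
an even integer $n\geq2$ and the sets with at least $n$ sites and first site
$0$ have total intensity at least $\lambda_0\nu$. We then write
$m=\lambda_0v_0$.
\end{defn}

Let $a:\Z^d\to\C$ have finite support. For any intensities
$0\leq\sigma\leq\mu$, translation invariant or not, set
\[
D(\sigma,a)=\EE_\sigma\exp\Big[\nu\sum_{x\notin Y}a_x\Big].
\]
Write $M_x=\sum_{S\ni x}\sigma_S$. Let $\sigma^x$ be obtained from $\sigma$ by
setting $\sigma_S=0$ for all $S\ni x$, and $a^S$ from $a$ by setting $a_x=0$
for all $x\in S$. Conditioning on $x\notin Y$ and on the value of $\omega_S$,
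respectively, gives
\begin{equation}
\label{e:deriv}
\frac{\partial D(\sigma,a)}{\partial a_x}=\nu e^{-M_x}D(\sigma^x,a),\qquad
\frac{\partial D(\sigma,a)}{\partial\sigma_S}=D(\sigma,a^S)-D(\sigma,a).
\end{equation}
Whenever $D(\sigma,a)\neq0$, put
\[
\rho_x(\sigma,a)=e^{-M_x}\,\frac{D(\sigma^x,a)}{D(\sigma,a)}.
\]
For real $a$, this is the probability that $x\notin Y$ under the {\em tilted
law\/}, whose density is proportional to $\exp[\nu\sum_{y\notin Y}a_y]$.

\begin{res}
\label{l:approx}
Let $X$ be a stationary Boolean model and $v>0$. There is a sequence of
lattice models whose parameters tend to $(\lambda_v,v)$ and for which the
following hold.
\begin{enumerate}
\item If $\mu_S>0$, then $g(S)\leq{\rm ess\,sup}\,G$. For every $\alpha>0$,
\[
\sum_{S\ni0}\mu_S\,g(S)\,e^{\alpha g(S)}\leq\lambda\EE\left[G^2e^{\alpha G}\right].
\]
\item Let $u$ be bounded, measurable and zero outside $B_t$. Then there are
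functions $a$, with values in the closed convex hull of the range of $u$ and
zero outside finite sets $W$, such that $\nu|W|\to\ell(B_t)$ and
$D(\mu,a)\to D(u)$.
\end{enumerate}
\end{res}

The proof is deferred to the Appendix.

\subsection{Real arguments}

Keeping a large region vacant costs $\lambda$ per unit volume on the
logarithmic scale. The first lemma says that a reward of this size gains
almost nothing. Its proof uses the entropy method of Kahn \cite{Kahn01},
together with the conditional form of Shearer's inequality
\cite{MadiTeta10}, which we rederive in the case needed.

\begin{res}
\label{l:pressure}
For a lattice model with parameters $(\lambda_0,v_0)$ and finite
$W\subset\Z^d$,
\[
\log D(\mu,\lambda_01_W)\leq\frac{2e^{-m/4}}{v_0}\,\nu|W|.
\]
\end{res}

\begin{proof}
Only the finitely many sets $S$ that meet $W$ and have $\mu_S>0$ play a role.
Let $\PP$ be the joint law of their indicators, $\QQ$ the tilted law, and $I$
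the relative entropy of $\QQ$ with respect to $\PP$. Then
\begin{equation}
\label{e:gibbs}
n\log D(\mu,\lambda_01_W)=m\sum_{x\in W}\QQ(x\notin Y)-nI.
\end{equation}
For disjoint families $\cA,\cB$ of sets, let $I(\cB\mid\cA)\geq0$ be the
$\QQ$-mean of the relative entropy of $\QQ(\omega_\cB\in\cdot\mid\omega_\cA)$
with respect to $\PP(\omega_\cB\in\cdot)$. By convexity, it does not decrease
when $\cA$ is enlarged.

If $|S|\geq n$, let $S^-$ consist of the first $n/2$ sites of $S$ and $S^+$ of
the next $n/2$ sites. Put
\[
\cA_x=\{S:x\in S^+\},\qquad\cB_x=\{S:x\in S^-\}.
\]
By translation invariance, both families have total intensity at least
$\lambda_0\nu n/2=m/2$. Order the sets with at least $n$ sites according to
the last site of $S^-$, breaking ties arbitrarily, and put the smaller sets at
the end. That site is strictly less than $x$ for $S\in\cA_x$, and at least $x$
for $S\in\cB_x$. Hence all of $\cA_x$ precedes all of $\cB_x$. Since $\PP$ is
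a product measure, the chain rule yields
\[
I(\cB_x\mid\cA_x)\leq\sum_{S\in\cB_x}I(\{S\}\mid\mbox{the predecessors of }S).
\]
Each $S$ belongs to at most $n/2$ of the $\cB_x$, and the terms on the right,
summed over all $S$, add up to $I$. Thus
$\sum_{x\in W}I(\cB_x\mid\cA_x)\leq nI/2$. The reverse order gives the same
bound with the two families interchanged, so that
\begin{equation}
\label{e:shearer}
\sum_{x\in W}\left[I(\cB_x\mid\cA_x)+I(\cA_x\mid\cB_x)\right]\leq nI.
\end{equation}

Fix $x\in W$. Let $\chi$ and $\chi'$ be the indicators that $\omega$ vanishes
on $\cA_x$ and on $\cB_x$, respectively, and set $\beta=\QQ(\chi\neq\chi')$.
Write $h$ for the binary entropy function, in natural units. Under $\QQ$, the
conditional entropy of $\chi'$ given $\chi$ is at most $h(\beta)$. Moreover,
$\PP(\chi'=1)\leq e^{-m/2}$. By convexity and the data processing inequality,
\[
I(\cB_x\mid\cA_x)\geq\frac m2\,\QQ(\chi'=1)-h(\beta),
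\]
and symmetrically for $I(\cA_x\mid\cB_x)$. Also,
\[
\QQ(\chi=1)+\QQ(\chi'=1)=2\,\QQ(\chi=\chi'=1)+\beta\geq2\,\QQ(x\notin Y)+\beta.
\]
Therefore the summand in (\ref{e:shearer}) is at least
$m\,\QQ(x\notin Y)+m\beta/2-2h(\beta)$. Substitution in (\ref{e:gibbs}) gives
\[
n\log D(\mu,\lambda_01_W)\leq
2|W|\max_{0\leq\beta\leq1}\left[h(\beta)-\frac{m\beta}{4}\right]
=2|W|\log(1+e^{-m/4}),
\]
and the claim follows as $n=v_0/\nu$.
\end{proof}

Monotonicity turns this bound into one for the probability that a single site
is vacant.

\begin{res}
\label{l:vacancy}
Consider a lattice model with parameters $(\lambda_0,v_0)$ and let
$0<\theta<1$. If $a$ has finite support and $0\leq a\leq(1-\theta)\lambda_0$,
then, for all $x$,
\[
\rho_x(\mu,a)\leq\frac{2e^{-m/4}}{\theta m}.
\]
\end{res}

\begin{proof}
The indicator $1\{y\notin Y\}=\prod_{S\ni y}(1-\omega_S)$ is decreasing and
supermodular in $\omega$. For $a\geq0$ the tilted law is therefore
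log-supermodular, and by the FKG inequality \cite{FKG71} decreasing functions
are non-negatively correlated under it. As $\partial\rho_x/\partial a_y$ is
$\nu$ times the covariance of $1\{x\notin Y\}$ and $1\{y\notin Y\}$, the
function $\rho_x(\mu,\cdot)$ is non-decreasing on non-negative arguments.

Let $W$ be a cube and $W'$ the set of $y\in W$ for which the support of $a$,
translated by $y-x$, lies in $W$. By monotonicity and translation invariance,
$\rho_y(\mu,z1_W)\geq\rho_x(\mu,a)$ for $y\in W'$ and
$z\geq(1-\theta)\lambda_0$. Consequently,
\[
\log D(\mu,\lambda_01_W)=\nu\int_0^{\lambda_0}\sum_{y\in W}\rho_y(\mu,z1_W)\,dz
\geq\theta\lambda_0\,\nu|W'|\,\rho_x(\mu,a).
\]
Apply Lemma~\ref{l:pressure} and let $W$ grow, so that $|W'|/|W|\to1$.
\end{proof}

\subsection{A zero-free disc}

We can now prove the main result.

\begin{thm}
\label{t:free}
Let $X$ be a stationary Boolean model and let $\alpha>0$ be such that
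$q=\lambda\EE[G^2e^{\alpha G}]$ is finite and $\alpha q\geq1$. For $v>0$, set
\[
\delta=9\,(q/v)^{1/3}\,e^{-\lambda_vv/12}.
\]
If the measurable function $u:\R^d\to\C$ is zero outside $B_t$ and
$|u|\leq(1-\delta)\lambda_v$, then
\[
|D(u)|\geq e^{-\alpha\ell(B_t)}.
\]
In particular, $R(t)>(1-\delta)\lambda_v$ for all $t$.
\end{thm}

The condition $\alpha q\geq1$ holds for all large $\lambda$, and the grain
enters only through the law of its volume. If $\delta<1$, applying
(\ref{e:cara}) to $-\log D(z1_{B_t})$ gives
\[
|{\rm cum}_k(T)|\leq\frac{2\alpha\,k!}{((1-\delta)\lambda_v)^k}\,\ell(B_t),
\qquad k\geq2.
\]

The idea of the proof is to compare the complex functional with a slightly
larger real one, over all smaller intensities and arguments. After adding
small linear rewards, the ratio turns out to be largest at the original
intensity and argument, so it cannot vanish there.

\

\begin{proof}
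We may assume that $\delta<1$. Take a lattice model from Lemma~\ref{l:approx}
and put
\[
\theta=(78\,q/v_0)^{1/3}e^{-m/12},\qquad\rho=\frac{2e^{-m/4}}{\theta m},
\qquad\gamma_S=\frac{\theta}{3q}\,g(S)\,e^{\alpha g(S)}.
\]
Since $2\cdot78^{1/3}<9$, far enough along the sequence we have $\theta<1/2$
and $(1-\delta)\lambda_v\leq(1-2\theta)\lambda_0$. It therefore suffices to
show that
\begin{equation}
\label{e:goal}
|D(\mu,a)|\geq e^{-\alpha\nu|W|}
\end{equation}
whenever $|a|\leq(1-2\theta)\lambda_0$ and $a$ is zero outside the finite set
$W$. Our choices, and part 1 of Lemma~\ref{l:approx}, imply
\begin{equation}
\label{e:const}
\lambda_0\rho=\frac{\theta^2}{39q},\qquad4\lambda_0\rho\leq\alpha,\qquad
\exp\Big[\sum_{S\ni x}\gamma_S\mu_S\Big]\leq e^{\theta/3}\leq1+\frac\theta2.
\end{equation}

From now on, $x$ ranges over $W$, and $S$ over the sets that meet $W$ and have
$\mu_S>0$. Write $a_x=b_x|a_x|$ with $|b_x|=1$. On the compact box
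$0\leq\sigma_S\leq\mu_S$, $0\leq r_x\leq|a_x|$, define
\[
A(\sigma,r)=D(\sigma,br),\qquad P(\sigma,r)=D(\sigma,(1+\theta)r),
\]
\[
H(\sigma,r)=\frac{|A(\sigma,r)|}{P(\sigma,r)}
\exp\Big[\sum_S\gamma_S\sigma_S+4\rho\nu\sum_xr_x\Big].
\]
Note that $P\geq1$ and that $P$ is non-decreasing in $r$. Let $(\sigma,r)$
maximise the continuous function $H$. Since $H(\mu,0)>0$, we have
$A(\sigma,r)\neq0$, so $\log H$ is differentiable at this point. We claim that
$(\sigma,r)=(\mu,|a|)$.

Write $\pi_x=\rho_x(\sigma,(1+\theta)r)=e^{-M_x}P(\sigma^x,r)/P(\sigma,r)$.
For $0\leq r'\leq r$, the inequality $H(\sigma^x,r')\leq H(\sigma,r)$, the
monotonicity of $P$ and (\ref{e:const}) give
\begin{equation}
\label{e:jump}
e^{-M_x}\frac{|A(\sigma^x,r')|}{|A(\sigma,r)|}\leq
\left(1+\frac\theta2\right)\pi_x\,\exp\Big[4\rho\nu\sum_y(r_y-r'_y)\Big].
\end{equation}
Taking $r'=r$ and using (\ref{e:deriv}), we obtain
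\begin{equation}
\label{e:dr}
4\rho-\left(2+\frac{3\theta}2\right)\pi_x\leq
\frac1\nu\,\frac{\partial\log H}{\partial r_x}\leq4\rho-\frac\theta2\,\pi_x.
\end{equation}

First, if $r_x>0$, the derivative in (\ref{e:dr}) is non-negative, for
otherwise lowering $r_x$ would increase $H$. Hence
\begin{equation}
\label{e:dilute}
\pi_x\leq8\rho/\theta\quad\mbox{whenever }r_x>0.
\end{equation}

Secondly, fix $S$ and integrate the first identity in (\ref{e:deriv}) along
the segment from $r^S$ to $r$. On this segment the exponent in (\ref{e:jump})
is at most $4\rho\lambda_0g(S)\leq\alpha g(S)$. By (\ref{e:dilute}) and
(\ref{e:const}),
\[
\left|\frac{A(\sigma,r^S)}{A(\sigma,r)}-1\right|\leq
\frac54\,e^{\alpha g(S)}\,\nu\sum_{x\in S\cap W}r_x\pi_x\leq
\frac{10\lambda_0\rho}{\theta}\,g(S)\,e^{\alpha g(S)}=\frac{10}{13}\,\gamma_S.
\]
As $P(\sigma,r^S)\leq P(\sigma,r)$, the second identity in (\ref{e:deriv})
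yields
\[
\frac{\partial\log H}{\partial\sigma_S}=
\re\left[\frac{A(\sigma,r^S)}{A(\sigma,r)}-1\right]
-\left[\frac{P(\sigma,r^S)}{P(\sigma,r)}-1\right]+\gamma_S>0.
\]
Therefore $\sigma=\mu$.

Finally, $(1+\theta)r\leq(1-\theta)\lambda_0$. Now that $\sigma=\mu$,
Lemma~\ref{l:vacancy} applies and gives $\pi_x\leq\rho$ for all $x$. The left
hand side of (\ref{e:dr}) is then strictly positive, so $r=|a|$ and the claim
is proved. In particular $H(\mu,|a|)\geq H(\mu,0)$, that is,
\[
|D(\mu,a)|\geq P(\mu,|a|)\exp\Big[-4\rho\nu\sum_x|a_x|\Big]
\geq e^{-\alpha\nu|W|},
\]
which is (\ref{e:goal}).
\end{proof}

For bounded grain volumes there is also a bound that holds at every intensity.
The argument adapts the recursions for complex ratios used for hard-core and
repulsive systems in \cite{Benc23,MichPerk23}.

\begin{thm}
\label{t:all}
Let $X$ be a stationary Boolean model with $G\leq V$ almost surely. Then
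$L(u)\neq0$ whenever $\sup|u|<\pi/(2V)$. In particular, $R(t)\geq\pi/(2V)$ for
all $t$ and $\lambda$.
\end{thm}

\begin{proof}
Take a lattice model from Lemma~\ref{l:approx} and a finite set $W$. Let
$K_\tau$ be the compact set of pairs $(\sigma,a)$ with $0\leq\sigma\leq\mu$
and $|a|\leq\tau1_W$, where we only retain the sets $S$ that meet $W$. Call
$\tau\in[0,\pi/(2V))$ good if $D\neq0$ and $|\rho_x|\leq1$ on $K_\tau$ for all
$x\in W$. Zero is good. For good $\tau$, (\ref{e:deriv}) gives
$|D|\geq e^{-\tau\nu|W|}$ on $K_\tau$, so the good values form a relatively
closed interval.

If $\tau$ is slightly larger than a good value, then by continuity $D\neq0$
and $|\rho_x|\leq\pi/(2V\tau)$ on $K_\tau$. By the first identity in
(\ref{e:deriv}), $D(\sigma,a^S)/D(\sigma,a)=e^w$ for some $|w|\leq\pi/2$, so
this ratio has non-negative real part. By the second,
$\partial\log|D|/\partial\sigma_S\geq-1$ on $K_\tau$. Integrating from
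$\sigma^x$ to $\sigma$ gives $|\rho_x|\leq1$, so $\tau$ is good. Hence all
$\tau<\pi/(2V)$ are good, and the lower bound on $|D|$ passes to the limit.
\end{proof}

\subsection{A zero near the germ intensity}

The next result shows that, for dense models, the disc of Theorem~\ref{t:free}
can hardly be enlarged. It needs no exponential moment.

\begin{thm}
\label{t:zero}
Let $X$ be a stationary Boolean model and let $v>0$ be such that
\[
\phi=\lambda\,\PP(G<v)+\frac2v\,e^{-\lambda_vv/4}\leq\frac\lambda4.
\]
Then, for all sufficiently large $t$, the function $L_t$ has a zero $z$ with
$|z-\lambda|<20\phi$.
\end{thm}

\begin{proof}
For real $z$, let $f(z)=\log D(z1_{B_t})/\ell(B_t)$. Then $f(0)=0$ and
$0\leq f'\leq1$. Lemmas~\ref{l:approx} and \ref{l:pressure} give
$f(z)\leq2e^{-\lambda_vv/4}/v$ for $0\leq z<\lambda_v$, whence
$0\leq f(\lambda)\leq\phi$. Restricting the expectation to the event that no
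grain hits $B_t$, we find
\[
f(z)\geq z-\lambda\,\frac{\EE\,\ell(\Xi\oplus B_t)}{\ell(B_t)}=z-\lambda-o(1),
\qquad t\to\infty.
\]
The last step is dominated convergence: for $t\geq1$, the ball $B_t$ is
covered by at most $c_dt^d$ unit balls, so
$\ell(\Xi\oplus B_t)\leq c_dt^d\,\ell(\Xi\oplus B_1)$. As
$\lambda-4\phi\geq0$, it follows that
\begin{equation}
\label{e:kink}
f(\lambda+4\phi)+f(\lambda-4\phi)-2f(\lambda)\geq2\phi-o(1).
\end{equation}

Suppose that $L_t$ has no zero in the disc in question. Then
$F(w)=f(\lambda+w)-w/2$ extends to an analytic function $\sum_kc_kw^k$ on
$|w|<20\phi$. Since $\re f(z)\leq f(\re z)$, we have
$\re F(w)\leq\phi+|\re w|/2\leq11\phi$. As $c_0\geq0$, (\ref{e:cara}) gives
$|c_k|\leq22\phi\,(20\phi)^{-k}$. The left hand side of (\ref{e:kink})
therefore equals
\[
2\sum_{j=1}^\infty c_{2j}(4\phi)^{2j}\leq44\phi\sum_{j=1}^\infty25^{-j}
=\frac{11}{6}\,\phi,
\]
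which is impossible for large $t$.
\end{proof}

\begin{cor}
\label{c:radius}
Fix a typical grain whose volume is almost surely positive and has a finite
exponential moment of some positive order. Then
\[
\lim_{\lambda\to\infty}\frac1\lambda\inf_{t>0}R(t)=
\lim_{\lambda\to\infty}\frac1\lambda\limsup_{t\to\infty}R(t)=1.
\]
If $G$ is bounded away from zero, the convergence is exponentially fast. If
$G\equiv v$ and $\lambda v\geq4$, then (\ref{e:main}) holds.
\end{cor}

\begin{proof}
Fix $\alpha>0$ with $\EE[G^2e^{\alpha G}]<\infty$ and a small $v>0$. As
$\lambda\to\infty$, both $\delta$ and $\phi/\lambda-\PP(G<v)$ tend to zero
exponentially fast. By Theorems~\ref{t:free} and \ref{t:zero}, all limit
points of the two ratios lie between $\PP(G\geq v)$ and $1+20\,\PP(G<v)$. Let
$v\downarrow0$, or choose $v$ with $\PP(G<v)=0$ if possible. For $G\equiv v$
take $\alpha=1/v$, so that $q=e\lambda v^2$. Then use $9e^{1/3}<13$ and the
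fact that $8e^{-\lambda v/4}\leq\lambda v$ for $\lambda v\geq4$.
\end{proof}

\section{The cross $J$-function}
\label{S:J}

We return to the series (\ref{e:J}). The unscaled statistic corresponds to
$s=1$.

\begin{thm}
\label{t:J}
Let $X_2=X$ be a stationary Boolean model with volume fraction $p$, and let
$s>0$.
\begin{enumerate}
\item Under the assumptions of Theorem~\ref{t:free}, let
$s^d\leq p\,(1-\delta)\lambda_v$. Then the series for $J_{12;sX}(st)$
converges absolutely for all $t$ and all random closed sets $X_1$ of positive
volume fraction that are jointly stationary with $X_2$. So does (\ref{e:cum})
at $z=s^d/p$. The same conclusions hold, at any intensity, if $G\leq V$ and
$s^d<p\,\pi/(2V)$.
\item Under the assumptions of Theorem~\ref{t:zero}, let
$s^d\geq p\,(\lambda+20\phi)$. Then, for every sufficiently large $t$, the
series (\ref{e:cum}) diverges at $z=s^d/p$, and there is a $y\in B_t$,
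depending on $t$, such that the series for $J_{12;sX}(st)$ diverges when
$X_1=X_2-y$.
\end{enumerate}
\end{thm}

In words, for a dense model the series definition is safe up to
$s^d\approx\lambda p$ and no further. The limit $s\to\infty$ in \cite{Lies16}
must in general be read as a statement about the ratio (\ref{e:ratio}). For
$s=1$, fix $\lambda\neq1$ and let the grains have constant volume $v$. As soon
as $v$ exceeds a number that depends on $\lambda$ only, the first case applies
if $\lambda>1$ and the second if $\lambda<1$.

\

\begin{proof}
In the first case $s^d/p<R(t)$ by Theorem~\ref{t:free} or \ref{t:all}, and
both $\log L_t$ and (\ref{e:ratio}) are analytic for $|z|<R(t)$.

In the second case $L_t$ has a zero $z_0$, of order $k$ say, with
$|z_0|<s^d/p$. Hence (\ref{e:cum}) diverges. Put
$N_y(z)=\EE[1\{y\in X\}e^{-zT}]$. By Fubini's theorem,
\[
\int_{B_t}N_y^{(k-1)}(z_0)\,dy=-L_t^{(k)}(z_0)\neq0,
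\]
so $N_y^{(k-1)}(z_0)\neq0$ for some $y\in B_t$. For $X_1=X_2-y$, the
meromorphic function (\ref{e:ratio}) equals $N_y/(pL_t)$ and has a pole at
$z_0$. Its Taylor series therefore diverges at $s^d/p$.
\end{proof}

\section{Examples}
\label{S:examples}

\paragraph{Intervals on the line}

For constant volume, Theorem~\ref{t:zero} places a zero within
$40e^{-\lambda v/4}/v$ of $\lambda$. The one-dimensional model, whose exact
solution goes back to \cite{WidoRowl70}, shows that the constant $1/4$ cannot
be raised to $1/2$.

\begin{thm}
Let $d=1$ and $\Xi=[0,1]$. For each sufficiently large $\lambda$ and all
sufficiently large $t$, $L_t(z)\neq0$ whenever
$|z-\lambda|\leq\lambda e^{-\lambda/2}$.
\end{thm}

\begin{proof}
Expanding the exponential, we have
\[
D(z1_{[0,l]})=1+\sum_{k=1}^\infty z^k\int_{0<x_1<\dots<x_k<l}
\exp\Big[-\lambda-\lambda\sum_{i<k}\min(x_{i+1}-x_i,1)\Big]dx_1\cdots dx_k.
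\]
The Laplace transform of $e^{-\lambda\min(\cdot,1)}$ at $\zeta$ is
$(\zeta+\lambda e^{-\lambda-\zeta})/(\zeta(\lambda+\zeta))$. Summing a
geometric series, we find that the Laplace transform of $D(z1_{[0,l]})-1$ with
respect to $l$ is, for large $\re\zeta$,
\begin{equation}
\label{e:laplace}
\frac{ze^{-\lambda}(\lambda+\zeta)}{\zeta\,\Phi(\zeta)},\qquad
\Phi(\zeta)=\zeta(\zeta+\lambda-z)-\lambda ze^{-\lambda-\zeta}.
\end{equation}
Put $\epsilon=\lambda e^{-\lambda/2}$ and $z=\lambda+\epsilon w$, $|w|\leq1$.
For large $\lambda$, a zero of $\Phi$ with $\re\zeta\geq-1$ satisfies
$|\zeta(\zeta-\epsilon w)|\leq3\epsilon^2$, so $|\zeta|<3\epsilon$. As
$\lambda\to\infty$, $\Phi(\epsilon\xi)/\epsilon^2\to\xi(\xi-w)-1$ uniformly in
$|\xi|\leq3$ and $|w|\leq1$. The roots of the limit are
$(w\pm\sqrt{w^2+4})/2$, and $\re\sqrt{w^2+4}\geq\sqrt3$. By Rouch\'e's
theorem, for large $\lambda$ the function $\Phi$ has exactly two zeros
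$\zeta_\pm$ in $\re\zeta\geq-1$. They are simple, with
$\re\zeta_+\geq\epsilon/3$ and $\re\zeta_-\leq-\epsilon/3$.

Fix such a $\lambda$. The transform (\ref{e:laplace}) is $O(|\zeta|^{-2})$ at
infinity in this half plane, so the inversion contour may be moved to
$\re\zeta=-1$. This gives $D(z1_{[0,l]})=c(z)e^{\zeta_+l}+O(1)$ uniformly in
$|w|\leq1$. The residue $c(z)$ at $\zeta_+$ is continuous and non-zero, so the
first term dominates when $l=2t$ is large.
\end{proof}

\paragraph{An inhomogeneous model}

Stationarity was used in Lemmas~\ref{l:pressure} and \ref{l:vacancy}. It
cannot be replaced by a lower bound on the mean number of grains that cover a
point. Take the grain $[0,1]^d$, and let the intensity measure of the germs
have mass $\lambda$ at each point of $\Z^d$ and mass $\log2$ at
$(1/2,\dots,1/2)$. Every point is then covered by at least $\lambda$ grains of
unit volume on average.

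\begin{thm}
For each sufficiently large $\lambda$ and all sufficiently large $d$, the
function $z\mapsto L(z1_{[0,2]^d})$ of this model has a zero within distance
$2$ of $\lambda-\log\lambda$.
\end{thm}

\begin{proof}
The window consists of $N=2^d$ unit cubes. The extra grain is present with
probability $1/2$ and covers a fraction $1/N$ of each of them. Hence, with
$\psi(z)=1-e^{-\lambda}+e^{z-\lambda}$,
\[
2D(z1_{[0,2]^d})=\psi(z)^N+\psi(z-z/N)^N.
\]
Let $z=\lambda-\log\lambda+w$, $|w|\leq2$. For large $\lambda$, $\psi$ does
not vanish on this disc, and $2D/\psi^N\to1+\exp[-z\psi'(z)/\psi(z)]$
uniformly as $d\to\infty$. As $\lambda\to\infty$, the limit tends uniformly to
$1+\exp[-e^w]$. This function vanishes at $w=\log\pi+i\pi/2$, which has
modulus less than $2$. Two applications of Hurwitz's theorem complete the
proof.
\end{proof}

\section{Conclusion}

We showed that, for dense stationary Boolean models whose grain volume is
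positive and has an exponential moment, the cumulant series of the covered
volume converges up to essentially the germ intensity and no further. This
determines how far the convergence assumption of \cite{Lies16} can be removed
for such models. Sparse models are covered by Theorem~\ref{t:all} only, which
does not reach the parameters of the Boolean models simulated in
\cite{Lies16}. Note also that Heinrich \cite{Hein05} bounds the integrals of
the absolute cumulant densities, whereas our bounds concern signed integrals.

For positive $z$ and spherical grains, $L_t(z)$ is, up to a non-zero factor, a
partition function of the Widom--Rowlinson mixture with activities $\lambda$
and $z$. For $d\geq2$ and large $\lambda$, Ruelle \cite{Ruel71} proved that a
phase transition occurs at $z=\lambda$, and Dereudre and Houdebert
\cite{DereHoud21} that the Gibbs measure is unique at all other positive $z$.
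In that setting a zero near $\lambda$ is thus to be expected, but these
results do not exclude complex zeros closer to the origin. Pirogov--Sinai
theory locates zeros near first order transitions of lattice models
\cite{Bisk04}, with constants that depend on the model. Our lattice models are
hard-core models on bipartite graphs. For those, Cannon and Perkins
\cite{CannPerk20} give a zero-free region when the two activities are
unbalanced, but it vanishes in the continuum limit. Entropy methods have
recently been used by Hadas and Peled \cite{HadaPele26} to study the critical
fugacity on regular bipartite graphs. Bounding a weighted supremum of ratios
of partition functions, as in the proof of Theorem~\ref{t:free}, is in the
spirit of the Kirkwood--Salsburg method \cite[Chapter~4]{Ruel69}. Here the
weight is the real partition function itself.

We do not know whether $R(t)\geq\lambda$ for all $t$ when the grains have
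constant volume. This would be an exact counterpart of the circle theorem of
Lee and Yang \cite{LeeYang52}. By (\ref{e:main}) it is true up to an error
that is exponentially small in $\lambda v$.

\section*{Appendix}

\noindent{\bf Proof of Lemma~\ref{l:approx}:}
For $\epsilon>0$, define the trace of a compact set $K$ by
$S(K)=\{x\in\Z^d:\epsilon x\in K\}$. Let $U$ be uniform on
$C=[0,\epsilon)^d$ and independent of $\Xi$. Writing
$\ell(K)=\sum_x\int_C1_K(\epsilon x-U+y)\,dy$, we get
\[
\EE\left|\epsilon^d|S(K+U)|-\ell(K)\right|\leq
\sup_{y\in C}\ell(K\triangle(K-y)),
\]
which tends to zero with $\epsilon$. Hence $\epsilon^d|S(\Xi+U)|\to G$ in
probability. Call a grain $K$ regular if $\ell(K)>0$, its diameter is at most
$1/\epsilon$, and
\[
\left|\epsilon^d|S(K)|-\ell(K)\right|\leq\eta\,\ell(K).
\]
Choose $\eta=\eta(\epsilon)\in(0,1)$ tending to zero so slowly that
$\PP(G>0,\ \Xi+U\mbox{ is not regular})\to0$.

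The traces of the regular grains of $X$ form a translation invariant Poisson
process of finite sets of bounded diameter. Let $\mu$ be its intensity, $Y$
its union, and $\nu=\epsilon^d/(1+\eta)$. A regular grain satisfies
\[
\frac{1-\eta}{1+\eta}\,\ell(K)\leq g(S(K))\leq\ell(K).
\]
By Campbell's theorem, the mean sum of $\ell(K)e^{\alpha\ell(K)}$ over the
grains containing the origin is $\lambda\EE[G^2e^{\alpha G}]$. The upper bound
therefore proves part 1.

Let $n$ be the largest even integer with $\nu n\leq v(1-\eta)/(1+\eta)$, and
put
\[
\lambda_0=\lambda\,\PP(G\geq v,\ \Xi+U\mbox{ is regular}).
\]
The regular grains of volume at least $v$ have traces with at least $n$ sites.
Their mean number per lattice cell is $\lambda_0\epsilon^d\geq\lambda_0\nu$.
By periodicity, this number is the same whether a grain is located by its germ
or by the first site of its trace. Thus, for small $\epsilon$, the model has
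parameters $(\lambda_0,\nu n)$, and these tend to $(\lambda_v,v)$.

For part 2, let $a_x$ be the average of $u$ over $\epsilon x+C$, and let $W$
consist of the $x$ whose cell meets $B_t$. Then $\nu|W|\to\ell(B_t)$ and
\begin{equation}
\label{e:riemann}
\nu\sum_{x\notin Y}a_x=\frac1{1+\eta}\int u(y)\,
1\{\lfloor y/\epsilon\rfloor\notin Y\}\,dy.
\end{equation}
The mean number of grains that contain the origin and are not regular is at
most
\[
\lambda\EE G-\lambda(1-\eta)\,\EE[G;\ \Xi+U\mbox{ is regular}],
\]
which tends to zero. Furthermore,
$\PP(1_X(y)\neq1_X(0))\leq\lambda\EE\,\ell(\Xi\triangle(\Xi-y))\to0$ as
$y\to0$. Hence the probability that the indicator in (\ref{e:riemann}) differs
from $1\{y\notin X\}$ tends to zero uniformly in $y$. The uniformly bounded
random variables (\ref{e:riemann}) therefore converge in mean to
$\int_{\R^d\setminus X}u$, and $D(\mu,a)\to D(u)$. \hfill $\square$

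\end{document}
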